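# Constant slowdown for recurrent NARX neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A NARX network has no hidden state. It obeys

$$y(t)=\Psi\big(u(t-n_u),\ldots,u(t),\,y(t-n_y),\ldots,y(t-1)\big),$$

where $\Psi$ has one hidden layer and one linear output node. Siegelmann, Horne and Giles showed that such a network can simulate a fully connected recurrent network of $N$ nodes, spending $N+1$ steps on each simulated step. We prove that **8 steps suffice, for every $N$,** when the bounded activation function is piecewise linear. This covers the saturated linear function and the hard limiter. The simulation is exact, allows arbitrary real weights and bounded real inputs, and uses $O(N)$ taps and a finite, though very large, hidden layer. For saturated linear networks with a finite input alphabet the optimal slowdown is 2. If the outputs also range over a finite set, the simulation runs in real time up to rounding. Finally, the hypothesis on the activation cannot be dropped: for the one-side saturated sigmoid, slowdown $N$ is necessary.

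## 1 Introduction

Fully connected recurrent networks with saturated linear nodes can simulate Turing machines [15]. NARX networks, which are widely used in system identification [3], look weaker, since they feed back only one number per step. Siegelmann, Horne and Giles [14] proved that they are not. For every bounded, one-side saturated activation function, a NARX network simulates a fully connected network of $N$ nodes with slowdown $N+1$. Their network writes the $N$ node values into its delay line one at a time, followed by a sequencing signal.

To our knowledge the factor $N+1$ has not been improved, although neighboring questions have been studied. Paoletti et al. [11] determined when a piecewise affine state space model has an equivalent input–output model. There the simulator has no spare steps, and its right-hand side need not be a shallow network. Magen, Joshi and Vardi [8] showed that a single autoregressive neuron can evaluate a feedforward network of size $s$ in $O(s^2)$ steps, which saves nodes rather than time. Brunck et al. [2] proved that two hidden ReLU layers compute every continuous piecewise linear function. A NARX network with a second hidden layer could therefore record the state now and then, and recompute everything from the record. With one hidden layer, as in [14], this fails: such a layer cannot even compute $\max(0,x,y)$ [9].

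In this paper we remove the dependence on $N$ for all piecewise linear activations, keeping the single hidden layer. The state is recorded only once in $O(N)$ steps. The main work is to show that three extra numbers per input, each computed as soon as that input arrives, let one hidden layer evaluate any prescribed piecewise linear functions of the history. This statement is in the spirit of Kolmogorov's superposition theorem [6], but it is causal and uses only finitely many ordinary nodes. We combine it with the sequencing signal of [14] and with a schedule modeled on the global rebuilding of data structures [10].

We also give some related results. Finite alphabets allow a faster simulation, while analog inputs rule out real time. For the one-side saturated sigmoid introduced in [14], the slowdown obtained there is optimal to within one step.

## 2 Recurrent Neural Network Models

All networks have one input and one output, and inputs lie in a fixed bounded interval. We follow the notation of [14], with a tilde on the variables of the NARX network.

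A fully connected network $\mathcal F$ with $N$ nodes and activation $\sigma$ is given by

$$z_i(t)=\sigma\Big(\sum_{j=1}^N a_{i,j}x_j(t)+b_iu(t)+c_i\Big),\qquad x(t+1)=z(t),\qquad y(t)=z_1(t).$$

The weights are real, and the initial state $x(0)$ lies in $\sigma(\mathbb R)^N$.

A *one-layer function* of a list of arguments is a finite sum $\theta+\sum_jw_j\sigma(\ell_j)$, where each $\ell_j$ is an affine function of the arguments. A NARX network $\mathcal N$ is given by

$$\tilde y(k)=\Psi\big(\tilde u(k-n_u),\ldots,\tilde u(k),\,\tilde y(k-n_y),\ldots,\tilde y(k-1)\big),$$

where $\Psi$ is a one-layer function. We call the argument list of $\Psi$ the *window*.

**Definition 1** A function $\sigma$ is *bounded, one-side saturated (BOSS)* [14] if it is bounded, is not constant, and equals a constant $S$ on some half-line $(-\infty,c]$. It is *piecewise linear* if $\mathbb R$ can be partitioned into finitely many intervals of positive length, on each of which $\sigma$ is affine. Jumps are allowed. □

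The saturated linear function $\min(1,\max(0,x))$ and the hard limiter are piecewise linear BOSS functions. Any such function is constant on both of its unbounded pieces.

**Definition 2** Call the steps $dt+1,\ldots,dt+d$ of $\mathcal N$ *round* $t$, and hold $\tilde u=u(t)$ during that round. The network $\mathcal N$ *simulates* $\mathcal F$ *with slowdown* $d$ if there is an $i\in\{1,\ldots,d\}$ with the following property. For each $x(0)$ the taps can be initialized so that $\tilde y(dt+i)=y(t)$ for all input sequences and all $t\ge0$. The simulation has *error* $\epsilon$ if instead $|\tilde y(dt+i)-y(t)|\le\epsilon$. *Real time* means $d=1$. □

Let $I$ be a compact interval. A function on $I^n$ is *piecewise affine* if there are finitely many affine functions $\lambda_i$ such that it is affine on every set where all the signs $\operatorname{sign}\lambda_i\in\{-1,0,1\}$ are fixed. It is *PL* if it is also continuous. Both classes are closed under composition. We write $\rho(x)=\max(0,x)$.

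## 3 Main result

**Theorem 1** Let $\sigma$ be a piecewise linear BOSS function. Every fully connected network with $N$ nodes and activation $\sigma$ is simulated with slowdown 8 by a NARX network with one hidden layer of $\sigma$ nodes, a linear output node, and $n_u=n_y=64N+16$. Moreover, at the last step of round $t$, each $z_i(t)$ is a fixed affine combination of the hidden nodes. □

The proof rests on the following lemma. Call a function on $I^n$ *admissible* if it is

- PL, when $\sigma$ is continuous;
- piecewise affine, when $\sigma$ has a jump and a piece of nonzero slope;
- piecewise affine with finitely many values, when $\sigma$ is piecewise constant.

**Lemma 1** For $n=1,\ldots,M$, let $G_n$ be a finite set of admissible functions of $(s_1,\ldots,s_n)\in I^n$. There are bounded functions $p_1,\ldots,p_{3M}$ such that, for every $n$:

i. $p_{3n-2},p_{3n-1},p_{3n}$ depend only on $s_1,\ldots,s_n$, and each is a one-layer function of these variables and of the $p_j$ of smaller index;

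ii. every member of $G_n$ is a one-layer function of $s_1,\ldots,s_n,p_1,\ldots,p_{3n}$. □

We first derive the theorem, and then prove the lemma in Sections 3.2 and 3.3.

### 3.1 The simulation

**Proof of Theorem 1:** It is convenient to give the run of $\mathcal F$ a past. Choose $u^*$ outside the closure of the input interval. Let $I$ contain $u^*$, the inputs and the range of $\sigma$, and let $F(x,u)$ be the transition map of $\mathcal F$.

We modify $F$ to a map $\Phi:I^N\times I\to I^N$ that agrees with $F$ on genuine inputs and satisfies $\Phi(x,u^*)=x$ for $x\in\sigma(\mathbb R)^N$. If $\sigma$ has a jump, simply redefine $F$ at these points. If $\sigma$ is continuous, take $\beta$ large and put

$$\Phi_i(x,u)=\operatorname{median}\big(x_i-\beta|u-u^*|,\ F_i(x,u),\ x_i+\beta|u-u^*|\big).$$

In both cases the components of all iterates of $\Phi$ are admissible. Setting $u(t)=u^*$ and $x(t)=x(0)$ for $t<0$, we have $x(t+1)=\Phi(x(t),u(t))$ for all integers $t$.

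Let $P=4N+1$ and $M=N+2P$. For $n\le N$ let $G_n$ be empty. For $1\le i\le2P$, let $G_{N+i}$ consist of the components of the state that $\Phi$ reaches from $(s_1,\ldots,s_N)$ on the inputs $s_{N+1},\ldots,s_{N+i}$. Apply Lemma 1, and write $p_j^b$ for the value of $p_j$ at

$$s^b=\big(x(bP),\ u(bP),\ldots,u(bP+2P-1)\big).$$

*The output sequence.* Block $b$ consists of the rounds $bP,\ldots,bP+P-1$. In this block we prescribe the following outputs.

1. Steps 1–4 of the rounds carry, in order, the list
$$\mu,\quad x_1(bP),\ldots,x_N(bP),\quad p_1^b,\ldots,p^b_{3(N+P)}.$$
Here $\mu$ is a constant chosen below. The list has $1+N+3(N+P)=4P$ entries, so it fits exactly.
2. Steps 5–7 of round $bP+i$ carry $p^{b-1}_{3n-2},p^{b-1}_{3n-1},p^{b-1}_{3n}$, where $n=N+P+i+1$.
3. Step 8 of round $bP+i$ carries $y(bP+i)$.

Thus the values $p^b_j$ are started in block $b$, and they are completed and used in block $b+1$.

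We claim that each prescribed output is a one-layer function of the window, and that this function depends only on the position of the step within its block.

The numbers $x_j(bP)$ are the values of the members of $G_{N+P}$ at $s^{b-1}$. By Lemma 1(ii), they are one-layer functions of the inputs and the list of block $b-1$.

For the entries $p_j^b$ of the list we use Lemma 1(i), and must check that the inputs arrive in time. The first entry that needs $u(bP+i)$ is $p^b_{3(N+i)+1}$. Its place in the list is $P+3i+1$, which exceeds $4i$ because $i<P$. So it is written no earlier than round $bP+i$.

In items 2 and 3, the $n$th coordinate of $s^{b-1}$ is the current input $u(bP+i)$, and the members of $G_n$ take the values $z_j(bP+i)$ at $s^{b-1}$. So Lemma 1 applies again.

All arguments used come from the current block or the previous one. They are therefore at most $16P=64N+16$ steps old, and the claim follows.

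Initialize the input taps to $u^*$. Put the list of block $-1$, which depends only on $x(0)$, in its prescribed places, and set the other output taps to zero.

*A single hidden layer.* We merge the functions for the $8P$ positions by the method of [14]. The prescribed outputs other than $\mu$ are bounded independently of $\mu$. Choose $\mu\ge1$ exceeding all of them by at least 1.

Put $\sigma_0=\sigma-S$. Since $\sigma_0$ takes a nonzero value, constants can be written with it, and the function for position $r$ has the form $\sum_jw_{r,j}\sigma_0(\ell_{r,j})$. Let $\delta_r\in\{1,\ldots,8P\}$ be the distance from position $r$ back to the last earlier occurrence of $\mu$. Then $\tilde y(k-\delta_r)-\mu$ is zero if step $k$ has position $r$, and is at most $-1$ otherwise. The prescribed windows form a bounded set. Hence for large $\beta$ the one-layer function

$$\Psi=\sum_{r}\sum_j w_{r,j}\,\sigma_0\Big(\ell_{r,j}+\beta\big[\tilde y(k-\delta_r)-\mu\big]\Big)$$

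returns the prescribed output on every prescribed window. By induction on $k$, the network generates the prescribed sequence.

For the last assertion, each $z_j(t)$ is a one-layer function of the window at step 8, just as $y(t)$ is. Add the nodes of these functions to the hidden layer, switched in the same way and with output weight zero.

Q.E.D.

For continuous $\sigma$ the proof used only that the transition map is PL. A PL map on a cube extends to a larger cube by clipping its arguments, which makes room for $u^*$. So the theorem extends to a larger class of systems, including saturated linear recurrent networks of any depth.

**Corollary 1** Let $F:I^N\times I\to I^N$ have PL components. The system $x(t+1)=F(x(t),u(t))$, $y(t)=F_1(x(t),u(t))$ is simulated with slowdown 8 by a NARX network with one hidden layer of saturated linear nodes and $O(N)$ taps. □

### 3.2 Activations with a jump

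**Proof of Lemma 1 for discontinuous $\sigma$:** Let $\sigma$ jump at $c$, and put $\chi(z)=2\sigma(c+z)-\sigma(c+2z)$. For small $z\ne0$, this is the one-sided limit of $\sigma$ at $c$ from the side of $z$. So for small $|z|$, the difference $\chi(z)-\chi(-z)$ is a fixed nonzero multiple of $\operatorname{sign}z$. After scaling, the sign of any bounded argument is a one-layer function of it. The same then holds for every function of a single argument that ranges over a finite set.

Fix $n$, and choose affine functions $\lambda_i$ that serve for all members of $G_n$. Put $p=p_{3n-2}=\sum_i3^i\operatorname{sign}\lambda_i$ and $p_{3n-1}=p_{3n}=0$. The integer $p$ determines all the signs. Each $f\in G_n$ is therefore a finite sum $\sum_k\mathbf 1[p=k]\,\ell_k$, with each $\ell_k$ affine in $s_1,\ldots,s_n$.

If $\sigma$ is piecewise constant, the $\ell_k$ can be taken constant, and $f$ is a function of $p$. Otherwise let $c'$ be interior to a piece of slope $\alpha\neq0$. For small $\epsilon$ and large $\beta$, the node $\sigma(c'+\epsilon\ell_k+\beta(p-k))$ equals $\alpha\epsilon\,\mathbf 1[p=k]\,\ell_k$ plus a function of $p$. In both cases $f$ is a one-layer function of $s_1,\ldots,s_n,p$.

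Q.E.D.

### 3.3 Continuous activations

Now let $\sigma$ be continuous, and let $c$ be its first corner. For $z$ below some positive bound, $\sigma(c+z)-S$ is a nonzero multiple of $\rho(z)$. By scaling, a $\sigma$ node can replace any $\rho$ node with bounded argument, so we may work with $\rho$. After an affine change of variables, $I=[0,1]$.

A *polyhedron* is a finite union of compact convex polytopes. Given finitely many PL functions, a polyhedron can be triangulated so that all of them are affine on each simplex [13]. We use two elementary facts.

*Domination.* Let $f$ and $g\ge0$ be PL, and let $Z$ be a polyhedron. If $f$ vanishes on $Z\cap\{g=0\}$, then $|f|\le\beta g$ on $Z$ for all large $\beta$. To see this, triangulate $Z$ so that $|f|$ and $g$ are affine on each simplex, and compare them at the vertices.

*Inclusion–exclusion.* Let $g_1,\ldots,g_m\ge0$ be numbers, at least one of them zero, and write $g_J=\sum_{i\in J}g_i$. For every function $\varphi$,

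$$\varphi(0)=\sum_{\emptyset\ne J\subseteq\{1,\ldots,m\}}(-1)^{|J|+1}\varphi(g_J).\tag{1}$$

Indeed, if $g_i=0$, then the terms of $J$ and $J\cup\{i\}$ cancel for each nonempty $J\not\ni i$.

By a *space* we mean a finite-dimensional linear space $L$ of PL functions on $I^n$ that contains the affine functions. It represents the affine combinations of the values stored so far. Let $H(L)$ be the span of $\{\rho(\ell):\ell\in L\}$, which is what one hidden layer computes from those values. For $\tau\ge0$ put

$$\eta_\tau(a)=\rho(a-\tau)-\rho(-a-\tau).$$

Thus $\eta_0(a)=a$, and $\eta_\tau(a)=0$ when $|a|\le\tau$.

**Definition 3** Let $L$ be a space.

i. A PL function $a$ is an *atom* if there are finitely many $c_i\in\mathbb R$ and $\ell_i\in L$ such that, at every point and for every $\tau\geq0$,
$$\eta_\tau(a)=\sum_ic_i\,\rho(\ell_i-\tau).\tag{2}$$

ii. A PL function $f\ge0$ is *ready* if it is a finite sum of atoms, each of which vanishes wherever $f$ does.

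iii. A set is *visible* if it is a finite union of zero sets of nonnegative members of $L$. □

Members of $L$ are atoms, and scalar multiples of atoms are atoms. Nonnegative combinations of ready functions are ready. Taking $\tau=0$ shows that atoms and ready functions belong to $H(L)$. Atoms remain atoms when $L$ is enlarged or an unused variable is added. Since (2) holds pointwise, $\tau$ may be replaced in it by any nonnegative function. This is what allows an atom to be switched on and off as if it had been stored.

Our first step uses the standard correspondence between hyperplane arrangements and zonotopes [16].

**Lemma 2** Given finitely many polyhedra in $I^n$, there is a sum $q=\sum_i|\lambda_i|$, with each $\lambda_i$ affine, such that they are all visible for every space containing $q$. □

**Proof:** Describe each constituent polytope by inequalities $\lambda\ge0$, and let the $\lambda_i$ be all the functions that occur. For a point $x_0$, put $\epsilon_i=\operatorname{sign}\lambda_i(x_0)$ and

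$$g=q-\sum_i\epsilon_i\lambda_i=\sum_i\big(|\lambda_i|-\epsilon_i\lambda_i\big).$$

Then $g\ge0$ and $g(x_0)=0$. If $g(x)=0$, then $\lambda_i(x)\ge0$ whenever $\lambda_i(x_0)\ge0$. So the zero set of $g$ lies in each of the polytopes that contains $x_0$. Only finitely many functions $g$ arise.

Q.E.D.

**Lemma 3** Fix a space $L$ on $I^n$.

i. Let $a$ be an atom, $Z$ a visible set and $Z'$ a polyhedron, with $a=0$ on $Z\cap Z'$. Then some $E\in H(L)$ equals $a$ on $Z$ and vanishes on $Z'\cup\{a=0\}$.

ii. Let $f$ be PL, and let finitely many visible sets $Z_k$ cover $I^n$. Suppose that for each $k$ there are an atom $a_k$ and a set $O_k$, whose complement in $I^n$ is a polyhedron, such that $f=a_k$ on $O_k$ and $f=a_k=0$ on $Z_k\setminus O_k$. Then $f$ is an atom. □

**Proof:** (i) Write $Z$ as the union of the zero sets of nonnegative $g_1,\ldots,g_m\in L$. By domination, choose $\beta$ so that $|a|\le\beta g_i$ on $Z'$ for all $i$. Put

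$$E=\sum_{J\ne\emptyset}(-1)^{|J|+1}\eta_{\beta g_J}(a).$$

By (2), $E\in H(L)$. By (1), $E=a$ on $Z$. Every term vanishes on $Z'\cup\{a=0\}$.

(ii) Let $g_1,\ldots,g_m$ list the functions that define all the $Z_k$, and let $g_i$ belong to $Z_{k(i)}$. By domination, choose $\beta$ so that, for every $i$, both $|f|$ and $|a_{k(i)}|$ are at most $\beta g_i$ outside $O_{k(i)}$. If $i\in J$ and $\tau\ge0$, then

$$\eta_{\tau+\beta g_J}(f)=\eta_{\tau+\beta g_J}(a_{k(i)})$$

everywhere: on $O_{k(i)}$ the arguments agree, and elsewhere both sides vanish. At each point some $g_i$ is zero, so (1) gives

$$\eta_\tau(f)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,\eta_{\tau+\beta g_J}\big(a_{k(\min J)}\big).$$

Expanding each term by (2) gives a representation of the form (2) for $f$.

Q.E.D.

We next describe how PL functions depend on their last variable, using the usual staircase subdivision of a prism. Write points of $I^{n+1}$ as $(x,s)$. We allow $n=0$, in which case $I^n$ is a point. For a triangulation of $I^n$, the *hat* $h_v$ is the function that is affine on each simplex, equals 1 at the vertex $v$, and equals 0 at the other vertices.

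A *staircase* consists of a triangulation, a sequence of vertices $v_1,\ldots,v_m$ (with repetitions), and numbers $\Delta_j>0$, such that the functions $\gamma_j=\sum_{i\le j}\Delta_ih_{v_i}$ run from $\gamma_0=0$ to $\gamma_m=1$. *Band* $j$ is the set $\gamma_{j-1}(x)\le s\le\gamma_j(x)$. Put

$$e_j=\frac{\rho(s-\gamma_{j-1})-\rho(s-\gamma_j)}{\Delta_j}.$$

This function is 0 for $s\le\gamma_{j-1}$, rises linearly across band $j$, and equals $h_{v_j}$ for $s\ge\gamma_j$. Also $\sum_j\Delta_je_j=s$. If a vertex $v$ occurs at the indices $j_1<\cdots<j_r$, its *trapezoids* are the nonnegative functions

$$h_v-e_{j_1},\quad e_{j_1}-e_{j_2},\quad\ldots,\quad e_{j_{r-1}}-e_{j_r},\quad e_{j_r}.$$

**Lemma 4** For every finite set $G$ of nonnegative PL functions on $I^{n+1}$, there is a staircase such that each member of $G$ is a nonnegative combination of its trapezoids. □

**Proof:** Choose affine functions $\lambda_i$ that serve for all members of $G$. By continuity, each $f\in G$ is affine on any convex set where no $\lambda_i$ takes both a positive and a negative value.

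Each $\lambda_i$ that involves $s$ vanishes on the graph of an affine function $\xi_i(x)$. Triangulate $I^n$ so that, on each simplex, neither the remaining $\lambda_i$ nor the differences among $0$, $1$ and the $\xi_i$ change sign. Clip the $\xi_i$ to $[0,1]$, adjoin 0 and 1, and sort the values at each point. This gives functions $0=\zeta_0\le\cdots\le\zeta_K=1$ that are affine on each simplex. Over each simplex, every $f\in G$ is affine between consecutive $\zeta_k$.

The difference $\zeta_k-\zeta_{k-1}$ is a nonnegative combination of hats. Adding its nonzero terms one at a time, for $k=1,\ldots,K$, produces a staircase. Over each simplex, $f$ is affine on each band.

Over a simplex that does not contain $v_j$, band $j$ has height zero. Over a simplex that contains $v_j$, the slope of $f$ in $s$ on band $j$ can be read off above $v_j$. Integrating in $s$, we obtain

$$f=\sum_vf(v,0)\,h_v+\sum_j\Big[f\big(v_j,\gamma_j(v_j)\big)-f\big(v_j,\gamma_{j-1}(v_j)\big)\Big]e_j .$$

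Collect the terms of each vertex $v$ and sum by parts, using $\gamma_{j_{i+1}-1}(v)=\gamma_{j_i}(v)$. The result is a combination of trapezoids whose coefficients are values of $f$, and hence nonnegative.

Q.E.D.

The next lemma is the heart of the construction. Three stored values carry readiness from $n$ variables to $n+1$, however many functions are involved.

**Lemma 5** For every finite set $G$ of nonnegative PL functions on $I^{n+1}$, there is a finite set $G^-$ of nonnegative PL functions on $I^n$ with the following property. If all members of $G^-$ are ready for a space $L$ on $I^n$, then there are

$$q_1\in H\big(L+\operatorname{span}(s)\big),\qquad q_2,q_3\in H\big(L+\operatorname{span}(s,q_1)\big)$$

such that all members of $G$ are ready for $L'=L+\operatorname{span}(s,q_1,q_2,q_3)$. □

**Proof:** Take the staircase of Lemma 4, and let $G^-$ be its set of hats. This choice does not depend on $L$. It suffices to make every trapezoid ready.

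By hypothesis $h_v=a_{v,1}+\cdots+a_{v,\nu}$, where the atoms $a_{v,i}$ vanish wherever $h_v$ does. Padding with zeros makes $\nu$ the same for all $v$.

*The three functions.* Cut each band into $\nu$ *slots* of equal height, and cut each slot into four equal parts. Thus the $i$th slot $\kappa$ of band $j$ has the five *levels*

$$\kappa_l=\gamma_{j-1}+\frac{4(i-1)+l}{4\nu}\,\Delta_jh_{v_j},\qquad l=0,\ldots,4 .$$

Give this slot the atom $a_\kappa=a_{v_j,i}$ and the factor $\Delta_\kappa=\Delta_j$. If two of its levels coincide at $x$, then $h_{v_j}(x)=0$, and so $a_\kappa(x)=0$.

By Lemma 2, choose $q_1$ so that the region between any two levels, of the same slot or of different slots, is visible. Note that 0 and 1 are levels. Lemma 3(i) now gives functions $E_\kappa,E'_\kappa\in H(L+\operatorname{span}(s,q_1))$ that switch $a_\kappa$ on early and late in its slot:

$$E_\kappa=\begin{cases}0&s\le\kappa_0\\ a_\kappa&s\ge\kappa_1,\end{cases}\qquad\qquad E'_\kappa=\begin{cases}0&s\le\kappa_3\\ a_\kappa&s\ge\kappa_4 .\end{cases}$$

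Both vanish wherever $a_\kappa$ does. Define

$$q_2=s-\sum_\kappa\Delta_\kappa E_\kappa,\qquad q_3=s-\sum_\kappa\Delta_\kappa E'_\kappa .$$

On slot $\kappa$, the early and late functions of every other slot agree. Hence

$$E_\kappa-E'_\kappa=(q_3-q_2)/\Delta_\kappa\qquad\text{for }\kappa_0\le s\le\kappa_4.\tag{3}$$

From now on, atoms are taken with respect to $L'$.

*The remainders are atoms.* Summing over the slots of band $j$, put

$$R_j=e_j-\sum_\kappa E_\kappa,\qquad R'_j=e_j-\sum_\kappa E'_\kappa .$$

These functions vanish for $s\le\gamma_{j-1}$ and for $s\ge\gamma_j$. Since $q_2=\sum_j\Delta_jR_j$, we have $R_j=q_2/\Delta_j$ on band $j$. Apply Lemma 3(ii) to the three sets $s\le\gamma_{j-1}$, band $j$, and $s\ge\gamma_j$. Use the atoms $0$, $q_2/\Delta_j$ and $0$, and obtain the $O_k$ by making the inequalities strict. This shows that $R_j$ is an atom. Likewise $R_j'$ is an atom, using $q_3$.

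*The switched functions are atoms.* Let $j<j'$ and $v_j=v_{j'}=v$. Let $\kappa$ and $\omega$ be the $i$th slots of these two bands, so that both carry the atom $a=a_{v,i}$. We apply Lemma 3(ii) to $B=E_\kappa-E'_\omega$ with the following data.

| $Z_k$ | $O_k$ | $a_k$ |
|---|---|---|
| $s\le\kappa_0$ | $s<\kappa_0$ | $0$ |
| $\kappa_0\le s\le\kappa_2$ | $\kappa_0<s<\kappa_3$ | $(q_3-q_2)/\Delta_\kappa$ |
| $\kappa_2\le s\le\omega_2$ | $\kappa_1<s<\omega_3$ | $a$ |
| $\omega_2\le s\le\omega_4$ | $\omega_1<s<\omega_4$ | $(q_3-q_2)/\Delta_\omega$ |
| $s\ge\omega_4$ | $s>\omega_4$ | $0$ |

In each row, $B=a_k$ holds on the set obtained from $O_k$ by making its inequalities non-strict, and this set contains $Z_k$. In the second row this follows from (3), because $E'_\kappa=E'_\omega=0$ there. In the fourth row it follows from (3), because $E_\kappa=E_\omega=a$ there. The other rows are immediate.

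A point of $Z_k\setminus O_k$ satisfies $s=\kappa_0$, $s=\omega_4$ or $h_v=0$, and $B$ vanishes in each of these cases. So $B$ is an atom.

The same argument shows that $E_\kappa$ is an atom: use the first three rows, and delete the upper bounds on $s$ in the third. For $a-E'_\omega$, use the last three rows, and delete the lower bounds in the third. These two arguments apply to every slot.

*The trapezoids are ready.* Write $\kappa(j,i)$ for the $i$th slot of band $j$. The three kinds of trapezoid of a vertex $v$ are the following sums of atoms:

$$\begin{aligned}
e_j-e_{j'}&=R_j-R'_{j'}+\sum_i\big(E_{\kappa(j,i)}-E'_{\kappa(j',i)}\big),\\
e_j&=R_j+\sum_iE_{\kappa(j,i)},\\
h_v-e_{j'}&=-R'_{j'}+\sum_i\big(a_{v,i}-E'_{\kappa(j',i)}\big).
\end{aligned}$$

The first vanishes exactly where $h_v=0$, $s\le\gamma_{j-1}$ or $s\ge\gamma_{j'}$. The second vanishes exactly where $h_v=0$ or $s\le\gamma_{j-1}$. The third vanishes exactly where $h_v=0$ or $s\ge\gamma_{j'}$. In each case, every atom on the right vanishes on the stated set.

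Q.E.D.

**Proof of Lemma 1 for continuous $\sigma$:** Work backwards from $n=M$ to $n=0$, with $G_0=\emptyset$. Let $\widehat G_n$ consist of $\rho(f)$ and $\rho(-f)$ for all $f\in G_n$, together with the members of $(\widehat G_{n+1})^-$ when $n<M$.

The members of $\widehat G_0$ are constants, so they are ready for $L_0=\mathbb R$. Now work forwards. At stage $n$, Lemma 5 supplies $p_{3n-2},p_{3n-1},p_{3n}$ satisfying (i), and makes $\widehat G_n$ ready for

$$L_n=\operatorname{span}(1,s_1,\ldots,s_n,p_1,\ldots,p_{3n}).$$

Thus $f=\rho(f)-\rho(-f)\in H(L_n)$ for every $f\in G_n$, which is (ii).

Q.E.D.

## 4 Related Results

We now ask when the slowdown can be reduced further, and when it cannot.

### 4.1 Finite alphabets

**Theorem 2** Let $\sigma$ be a continuous piecewise linear BOSS function, and let $\mathcal F$ have $N$ nodes with activation $\sigma$. Suppose its inputs come from a finite set $U$.

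i. Some NARX network with $O(N)$ taps simulates $\mathcal F$ with slowdown 2.

ii. Suppose also that, from the initial states considered, the outputs of $\mathcal F$ lie in a finite set $Y$. Then for every $\epsilon>0$, some NARX network with $O(N)$ taps simulates $\mathcal F$ in real time with error $\epsilon$. □

**Proof:** We begin with a selection principle. Suppose that a bounded set of windows is divided into finitely many *types*. Suppose also that for each type $\theta$, some affine function $g_\theta$ vanishes on that type and is bounded away from zero on the others. Then a function that is one-layer on each type is one-layer on the whole set.

Indeed, write the function on type $\theta$ as $\sum_jw_{\theta,j}\rho(\ell_{\theta,j})$. Let $\Lambda$ be a continuous, compactly supported, piecewise linear function that agrees with $\rho$ on all values of the $\ell_{\theta,j}$. For large $\beta$, the required function is $\sum_{\theta,j}w_{\theta,j}\Lambda(\ell_{\theta,j}+\beta g_\theta)$. It is one-layer because $\Lambda$ is a combination of translates of $\rho$.

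Define $\Phi$ and the past of the run as in Theorem 1, and again use blocks of $P$ rounds. Apply Lemma 1 with $M=N$. Let $G_N$ consist of the components of the maps that send $x$ to the state reached on a word $w$, for all nonempty words $w$ over $U\cup\{u^*\}$ of length at most $2P$. The other $G_n$ are empty.

The *record* of block $b$ is the list of $4N$ numbers consisting of $x(bP)$ and the values of $p_1,\ldots,p_{3N}$ at $x(bP)$. Once the inputs are fixed, $x(bP)$ and each $y(t)$ in block $b$ are one-layer functions of the record of block $b-1$. Each $p_j$ is a one-layer function of the earlier entries of its own record.

(i) Take $P=4N+1$. The first steps of the rounds of a block carry $\mu$ followed by the record, and the second steps carry $y(t)$. For a fixed position in the block, let the type be the content of the input taps. An affine function that is injective on this finite set yields the $g_\theta$. Now merge the positions and initialize as in Theorem 1.

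(ii) Take $P=8N$ and $n_u=n_y=2P$, and index steps by rounds. Let $q(t)$ run through the record of each block at its even times $t$. For $t<0$, let $y(t)$ be a fixed member of $Y$. We prescribe, also for the initial taps,

$$\tilde y(t)=y(t)+\delta\,(t\bmod P)+\begin{cases}\delta'q(t)&t\text{ even}\\ \delta^2y(t-1)&t\text{ odd.}\end{cases}$$

Call the values obtained with $\delta'=0$ *nominal*. There are finitely many of them. For small $\delta>0$, a nominal value determines $y(t)$, $t\bmod P$ and, when $t$ is odd, $y(t-1)$. Fix such a $\delta$, small enough that $|\tilde y(t)-y(t)|$ is less than $\epsilon$ and less than a third of the smallest gap in $Y$. These bounds persist for small $\delta'>0$.

Let the type of the window at time $t$ consist of $t\bmod P$, the inputs in the window, and the outputs in it that belong to odd times. The type determines $y(t')$ for each even $t'\le t-2$ in the window. So on each type, $q(t')$ is an affine function of the corresponding tap. Hence $y(t)$, and $q(t)$ when $t$ is even, are one-layer functions of the window on each type. So is $y(t-1)$, which is a PL function of the single number $\tilde y(t-1)$. It follows that $\tilde y(t)$ is one-layer on each type.

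It remains to find $g_\theta$. Consider the input taps together with those output taps that hold odd times in type $\theta$. On that type they have fixed values. A nominal window of any other type differs in at least one of them, because every nominal output reveals its time modulo $P$. Choose an affine function $g_\theta$ of these taps that vanishes at the fixed values and at none of the finitely many nominal windows of other types. Then choose $\delta'>0$ so small that every $g_\theta$ stays bounded away from zero on the actual windows of other types. The selection principle completes the proof.

Q.E.D.

Taking $\epsilon<1/2$ gives the following consequence.

**Corollary 2** Every saturated linear recurrent network with binary inputs and outputs is reproduced, with no slowdown, by rounding the output of a NARX network. □

### 4.2 Limits of real time

It was noted in [14] that a NARX network with Boolean signals is a finite memory machine. The second part of the next theorem is a form of that observation. The first part shows that with analog inputs, allowing an error does not help. It parallels the role of having more outputs than inputs in observability theory [5].

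**Theorem 3** There is a saturated linear network with three nodes that has the following properties.

i. On inputs from $[0,1]$, no NARX model with continuous $\Psi$ simulates it in real time with error $\epsilon<1/4$.

ii. On inputs from $\{0,\frac14,1\}$, no NARX model simulates it exactly in real time. □

**Proof:** Start from $x(0)=0$, and let

$$z_1=\sigma\big(x_2+\tfrac12(1-x_3)\big),\qquad z_2=\sigma(2u+x_3-1),\qquad z_3=\sigma(2x_3+2u-1).$$

Compare run A, with $u(0)=0$, and run B, with $u(0)=1$. Afterwards both runs receive the same inputs from $[0,\frac12]$. Node 3 remembers $u(0)$. For $t\ge1$, the output $y(t+1)$ is $\frac12$ in run A and $2u(t)$ in run B.

Suppose a simulator exists. Let $K=\max(n_u,n_y,1)$, and fix $u(K+1)=u(K+2)=0$. Let $D_t$ be the simulator's output in round $t+1$ of run B minus its output in the same round of run A. Then $D_t$ differs from $2u(t)-\frac12$ by less than $\frac12$. In particular, $D_{K+1}<0$.

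In case (ii), the choice $u(1)=\cdots=u(K)=\frac14$ gives $D_1=\cdots=D_K=0$. In case (i), $D_1,\ldots,D_K$ are continuous functions of $(u(1),\ldots,u(K))\in[0,\frac12]^K$. Each $D_t$ is negative on the face $u(t)=0$ and positive on the face $u(t)=\frac12$. The Poincaré–Miranda theorem [7] states that such functions have a common zero.

In both cases we obtain inputs for which the two runs have the same window in round $K+2$. This forces $D_{K+1}=0$, a contradiction.

Q.E.D.

For the saturated linear function, the slowdown in Theorem 2(i) is therefore optimal, and the error in Theorem 2(ii) cannot be zero.

### 4.3 Sigmoid activation functions

The one-side saturated sigmoid of [14] equals 0 for $x\le c$ and $1/(1+e^{-x})$ for $x>c$. It is a BOSS function, so slowdown $N+1$ is attainable. We show that at most one step can be saved.

That sigmoid networks are rigid is known from work on identifiability [4]. Our argument uses transcendence, in the manner of Risch's structure theorem [12]. We need the following case of a theorem of Ax [1, Theorem 3]. Let $v_1,\ldots,v_n$ be real analytic functions on a ball in $\mathbb R^T$ that are linearly independent over $\mathbb Q$ modulo constants. Then

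$$\operatorname{trdeg}_{\mathbb R}\mathbb R(v_1,\ldots,v_n,e^{v_1},\ldots,e^{v_n})\ \ge\ n+\operatorname{rank}\big(\partial v_i/\partial u_t\big).\tag{4}$$

**Theorem 4** Let $\sigma$ be the one-side saturated sigmoid. For every $N$ there is a fully connected network with $N$ nodes and inputs in $[0,1]$ such that any NARX network with one hidden layer of $\sigma$ nodes that simulates it has slowdown at least $N$. This holds whatever the number of hidden nodes and taps. □

**Proof:** Fix $b>c$, and put $\phi(v)=1/(1+e^{-v-b})$. Let $z_N=\sigma(u+b)$, and let $z_i=\sigma(x_{i+1}+b)$ for $i<N$. Then $y(t+N-1)=\phi^N(u(t))$, where the exponent denotes iteration.

Run a simulator with slowdown $d$ for $T\ge N$ rounds from a fixed initial state, and regard the inputs $u_0,\ldots,u_{T-1}\in(0,1)$ as variables. Go through the evaluations of hidden nodes in order. If the argument of a node exceeds $c$ somewhere on the current domain, shrink the domain to a ball on which it does so everywhere. Otherwise the node is identically zero. We end with a ball on which all arguments and outputs are analytic, and each node is either zero or the logistic function of its argument.

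Let $W$ be the real span of 1, the $u_t$ and the $dT$ outputs. It contains the arguments of all hidden nodes, and

$$\dim W\le1+T+dT.\tag{5}$$

For a finite set $V$ of analytic functions that contains all the $u_t$, let $K(V)$ be the field generated over $\mathbb R$ by the $u_t$ and the $e^v$ with $v\in V$. Let $\langle V\rangle$ be $\mathbb R$ plus the rational span of $V$. Call $V$ *closed* if $V\subset K(V)$.

If $V$ is closed and an analytic function $a$ lies in $K(V)\setminus\langle V\rangle$, then $e^a\notin K(V)$. To see this, choose from $V$ a rational basis $v_1,\ldots,v_n$ of $\langle V\rangle/\mathbb R$ that includes the $u_t$. Then $K(V)$ has transcendence degree at most $T+n$. If it contained $e^a$, then (4), applied to $v_1,\ldots,v_n,a$, would make that degree at least $T+n+1$.

Fix $t\le T-N$, and write $\phi_k=\phi^k(u_t)$. Note that $\mathbb R(\phi_{k+1})=\mathbb R(e^{\phi_k})$. Suppose that $V$ is closed and $\phi_k\in K(V)\setminus\langle V\rangle$. By the previous paragraph, $\phi_{k+1}\notin K(V)$. The set $V'=V\cup\{\phi_k\}$ is closed and $\langle V'\rangle\subset K(V)$, so $\phi_{k+1}\in K(V')\setminus\langle V'\rangle$. Repeating this step gives:

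(∗) If $V$ is closed and $\phi_k\in K(V)\setminus\langle V\rangle$, then each $\phi_j$ with $j>k$ lies outside some field that contains $K(V)$ and $\phi_k,\ldots,\phi_{j-1}$.

We use (∗) twice. First take $V=\{u_0,\ldots,u_{T-1}\}$ and $k=1$. Since $\phi_1$ is not affine, we find that $1,\phi_0,\ldots,\phi_N$ are linearly independent over $\mathbb R$.

Second, let $V$ consist of the $u_t$ and the arguments of the nonzero hidden nodes. Then $\langle V\rangle\subset W\subset K(V)$, so $V$ is closed. Also $\phi_N\in W$, since it is an output. Suppose that $1\le k<N$ and $\phi_{k-1}\in V$, as holds for $k=1$. Then $\phi_k\in K(V)$. Because $\phi_N\in K(V)$, statement (∗) forces $\phi_k\in\langle V\rangle$. We may add $\phi_k$ to $V$ while keeping $\langle V\rangle\subset W\subset K(V)$. By induction, $\phi_1,\ldots,\phi_N\in W$.

Different values of $t$ give functions of different variables. So the functions $\phi^k(u_t)$, for $1\le k\le N$ and $0\le t\le T-N$, are linearly independent together with 1 and all the $u_t$. Comparison with (5) gives $N(T-N+1)\le dT$. Letting $T\to\infty$ yields $d\ge N$.

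Q.E.D.

## 5 Conclusion

The time cost of feeding back only the output depends on the activation function. For piecewise linear activations, including the one that gives Turing universality in [15], eight steps per simulated step suffice for networks of any size. For the one-side saturated sigmoid, the worst-case slowdown is $N$ or $N+1$.

The constant slowdown has a price. The construction in [14] needs only $N+1$ hidden nodes and no input taps. Ours uses input taps, and the repeated use of inclusion–exclusion makes its hidden layer enormous. It also relies on exact arithmetic. It is a statement about what the architecture can compute, and is not meant as a practical design.

Two questions remain open. First, for saturated linear networks with analog inputs, the best constant lies between 2 and 8, and we do not know its value. Second, we do not know whether constant slowdown is possible with a number of hidden nodes polynomial in $N$.
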